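\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,amsfonts}
\usepackage{geometry}
\usepackage{hyperref}

\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\begin{document}
\title[The Asymmetric Colonel Blotto Game with Four Battlefields]{The Asymmetric Colonel Blotto Game with Four Battlefields and Equal Forces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Asymmetric Colonel Blotto game, each of two players splits a fixed total force into a nondecreasing sequence of $n$ parts, and the two sequences are compared term by term. Rubinstein-Salzedo and Zhu showed that for three battlefields and equal forces the equilibrium marginal distributions are unique and uniform, and they asked what happens with more battlefields. This paper determines all Nash equilibria for four battlefields and equal forces. Every equilibrium strategy is supported on the same three line segments. The marginal distributions are no longer unique: they form an explicit infinite-dimensional family, and all of them have unbounded densities. For equal forces we also prove that an equilibrium exists for every $n\ge2$, and that its marginal distributions cannot all be uniform when $n\ge4$. For unequal forces we prove that the game has a value and that the weaker player has an optimal strategy.
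\end{abstract}

\maketitle

\section{Introduction}
This section explains where our problem comes from and summarizes the results.

In the Colonel Blotto game of Borel~\cite{Borel53}, players $A$ and $B$ secretly divide $X_A$ and $X_B$ units of force among $n$ battlefields. Each battlefield goes to whoever commits more to it, and each player wants to take as many battlefields as possible. Roberson~\cite{Roberson} determines the equilibrium payoffs of this game. When $X_A=X_B$ and $n\ge3$, he shows that the equilibrium marginal distributions are unique and uniform.

Rubinstein-Salzedo and Zhu~\cite{RSZ} introduce the Asymmetric Colonel Blotto game $ACB(X_A,X_B,n)$, in which an allocation is allowed only if it is nondecreasing. Their main theorem \cite[Theorem~3.3]{RSZ} says that a strategy in $ACB(1,1,3)$ is an equilibrium strategy exactly when its marginals are uniform on $[0,\frac13]$, $[\frac16,\frac12]$ and $[\frac13,\frac23]$. They leave open the problem of finding an equilibrium of $ACB(1,1,4)$, the same problem for $n\ge5$, and the question of whether equilibria exist in general. We know of no later solution to these problems. An integer version of the game with equal forces appears earlier in the work of De Schuymer, De Meyer and De Baets~\cite{DDD}, who characterize its optimal pure strategies.

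In this paper we solve $ACB(1,1,4)$ completely, and we settle the existence question for equal forces.

In Section~\ref{sec:four}, we find every equilibrium strategy of $ACB(1,1,4)$, as a joint distribution and not only through its marginals. These strategies correspond bijectively to the continuous concave functions $H\colon[0,\infty)\to[0,\infty)$ with
\[
H(1)=1,\qquad H\!\left(\frac{3+\sqrt{57}}{4}\,t\right)=\frac{11+\sqrt{57}}{8}\,H(t).
\]
The simplest one comes from a power $H(t)=t^\theta$ with $\theta\approx0.8672$. Different functions give different marginals, and no marginal has a bounded density. So both the uniqueness and the uniformity found for three battlefields fail for four.

In Section~\ref{sec:exist}, we prove for all $n\ge2$ that $ACB(X_A,X_B,n)$ has a value and that $ACB(1,1,n)$ has a Nash equilibrium. In Section~\ref{sec:uniform}, we show that an equilibrium strategy of $ACB(1,1,n)$ with $n\ge4$ cannot have all of its marginals uniform. For $n=4$ this is announced without proof in \cite[Section~6]{RSZ}. Section~\ref{sec:open} lists what remains open, in particular the explicit form of the equilibria for $n\ge5$.

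\section{The model}
Here we recall the game from~\cite{RSZ} and prove two lemmas that are used throughout.

\subsection{Players}
Let $n\ge2$. A player with total force $X>0$ chooses a point of
\[
\B(X)=\Bigl\{x\in\mathbb{R}^n \Bigm| 0\le x_1\le\dots\le x_n,\ \sum_{j=1}^n x_j=X\Bigr\}.
\]
We write $\one=(1,\dots,1)$, and $e_i$ for the $i$th standard basis vector.

\subsection{Strategies}
A \emph{strategy} is a Borel probability measure $P$ on $\B(X)$. Points of $\B(X)$ are \emph{pure strategies}. The $j$th \emph{marginal} of $P$ is the law of $x_j$, and its distribution function is denoted by $F^j$.

\subsection{The Asymmetric Colonel Blotto game}
In $ACB(X_A,X_B,n)$, player $A$ chooses $x\in\B(X_A)$ and player $B$ independently chooses $y\in\B(X_B)$. A battlefield is worth $\frac1n$ and is shared equally in case of a tie. Thus $A$ receives $\frac12+\frac1{2n}u(x,y)$ and $B$ receives $\frac12-\frac1{2n}u(x,y)$, where
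\[
u(x,y)=\sum_{j=1}^n\sgn(x_j-y_j)=-u(y,x).
\]
We extend $u$ to strategies by taking expectations. If the marginals of $P$ have no atoms, then
\begin{equation}\label{eq:margin}
u(x,P)=2\sum_{j=1}^nF^j(x_j)-n,
\end{equation}
which is continuous in $x$.

\subsection{Nash equilibrium}
A pair of strategies is a \emph{Nash equilibrium} if each is a best response to the other.

\begin{definition}
A strategy $P$ is an \emph{equilibrium strategy} of $ACB(1,1,n)$ if $u(x,P)\le0$ for all $x\in\B(1)$.
\end{definition}

The name is justified by the following standard fact about symmetric zero-sum games.

\begin{lemma}\label{lem:basic}
A pair $(P,Q)$ is a Nash equilibrium of $ACB(1,1,n)$ if and only if $P$ and $Q$ are equilibrium strategies. In that case both payoffs are $\frac12$, and $u(x,P)=0$ for $Q$-almost every $x$.
\end{lemma}

\begin{proof}
Either player can obtain the payoff $\frac12$ by copying the other's strategy. So $u(P,Q)=0$ in a Nash equilibrium, and the absence of profitable deviations says that $P$ and $Q$ are equilibrium strategies. Conversely, for two equilibrium strategies we have $u(P,Q)\le0$ and $u(Q,P)\le0$. Hence both numbers vanish, and no deviation is profitable. Finally, the nonpositive function $u(\cdot,P)$ has $Q$-integral zero.
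\end{proof}

The second lemma deals with ties. Call $i$ a \emph{step} of $x$ if $x_i>x_{i-1}$, where $x_0=0$. Every $x\in\B(X)$ has a step.

\begin{lemma}\label{lem:ties}
Let $X\ge Y>0$ and let $Q$ be a strategy on $\B(Y)$. For $x\in\B(X)$ put $a_j(x)=Q(\{y\mid y_j=x_j\})$.
\begin{enumerate}
\item If $i$ is a step of $x$, then $x^\epsilon=x+\epsilon(\one-ne_i)$ lies in $\B(X)$ for all small $\epsilon>0$, and
\[
\lim_{\epsilon\downarrow0}u(x^\epsilon,Q)=u(x,Q)+\sum_{j=1}^na_j(x)-2a_i(x).
\]
\item If $i$ is the only step of $x$, then $a_j(x)\ge a_i(x)$ for all $j$.
\item If $u(x,Q)\le v$ for every $x\in\B(X)$ with $a_1(x)=\dots=a_n(x)=0$, then $u(x,Q)\le v$ for every $x\in\B(X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The perturbation preserves the total, lowers coordinate $i$, and raises all other coordinates equally. It is feasible for small $\epsilon$ because $x_i>x_{i-1}$. For fixed $y$ and small $\epsilon$, a tie on battlefield $i$ becomes a loss, every other tie becomes a win, and nothing else changes. The formula follows by dominated convergence.

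(2) Here $x_j=0$ for $j<i$ and $x_j=x_i$ for $j\ge i$. If $y\in\B(Y)$ has $y_i=x_i$, then $y_j\ge x_j$ for all $j$. Since $Y\le X$, this forces $y=x$.

(3) Given $x$, choose a step $i$ with $a_i(x)$ as small as possible. Then $2a_i(x)\le\sum_ja_j(x)$. This is clear if there are at least two steps, and otherwise it follows from (2). Each marginal of $Q$ has at most countably many atoms, so all $a_j(x^\epsilon)$ vanish except for countably many $\epsilon$. By (1), $u(x,Q)\le\lim_{\epsilon\downarrow0}u(x^\epsilon,Q)\le v$.
\end{proof}

\section{Optimal distributions for four battlefields}\label{sec:four}
The aim of this section is to describe all equilibrium strategies of $ACB(1,1,4)$.

We measure an allocation $x$ by its deviation $z=4x-\one$ from the equal split. The pure strategies become the vectors $z$ with
\[
-1\le z_1\le z_2\le z_3\le z_4,\qquad z_1+z_2+z_3+z_4=0.
\]
For four battlefields we use these coordinates throughout the section, and $F^j$ denotes the distribution function of $z_j$. Formula \eqref{eq:margin} keeps its form.

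Let $\rho=(3+\sqrt{57})/4\approx2.6375$ be the positive root of $2\rho^2-3\rho-6=0$, and put
\[
q=\frac{\rho^2}{3}=\frac{11+\sqrt{57}}8,\qquad
\beta=\rho-2,\qquad\gamma=2-\frac3\rho,\qquad\delta=\frac3\rho,\qquad
b=\frac\beta\delta,\qquad c=\frac\gamma\delta.
\]
Numerically, $q\approx2.3187$, $(\beta,\gamma,\delta)\approx(0.6375,0.8625,1.1375)$ and $(b,c)\approx(0.5604,0.7583)$. In particular $0<\beta<\gamma<\delta$ and $0<b<c<1$. We will use the identities
\begin{equation}\label{eq:identities}
\gamma+\delta=2,\qquad\beta+\gamma+\delta=\rho=q\delta,\qquad1+b+c=q,\qquad b=q(1-c).
\end{equation}
All but the last are immediate. For the last, the quadratic equation gives $c=(2\rho-3)/3=2/\rho$, so $q(1-c)=\rho(\rho-2)/3=b$.

\begin{definition}
Let $T$ be the union of the three segments of pure strategies
\begin{align*}
p_1(t)&=t\,(-\rho,\ \beta,\ \gamma,\ \delta), &&0\le t\le1/\rho,\\
p_2(t)&=t\,(-1,\ -1,\ \gamma,\ \delta), &&0\le t\le1,\\
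p_3(t)&=t\,(-1/\rho,\ -1/\rho,\ -1/\rho,\ \delta), &&0\le t\le1.
\end{align*}
They meet only at the equal split $z=0$.
\end{definition}

\begin{definition}
Let $\HH$ be the set of continuous concave functions $H\colon[0,\infty)\to[0,\infty)$ such that $H(1)=1$ and
\begin{equation}\label{eq:scaling}
H(\rho t)=qH(t)\qquad\text{for all }t\ge0.
\end{equation}
\end{definition}

Each $H\in\HH$ has $H(0)=0$. Being concave and unbounded above, it is strictly increasing. So it restricts to a distribution function on $[0,1]$.

\begin{definition}
For $H\in\HH$, the strategy $P_H$ is played as follows. Draw $t\in[0,1]$ with distribution function $H$. Then play $p_1(t)$, $p_2(t)$ or $p_3(t)$ with respective probabilities
\[
(b,\ c-b,\ 1-c)\quad\text{if }t\le1/\rho,\qquad\qquad(0,\ c,\ 1-c)\quad\text{if }t>1/\rho.
\]
\end{definition}

\begin{theorem}\label{thm:main}
The equilibrium strategies of $ACB(1,1,4)$ are exactly the strategies $P_H$ with $H\in\HH$, and the Nash equilibria are exactly the pairs of such strategies. In the coordinates $z=4x-\one$, the marginal distribution functions of $P_H$ are given on their supports by
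\begin{align*}
F^1(s)&=1-H(-s),\qquad -1\le s\le0,\\
F^2(s)&=\begin{cases}c-cH(-s),&-1\le s\le0,\\ c+bH(s/\beta),&0\le s\le\beta/\rho,\end{cases}\\
F^3(s)&=\begin{cases}1-c-bH(-s),&-1/\rho\le s\le0,\\ 1-c+cH(s/\gamma),&0\le s\le\gamma,\end{cases}\\
F^4(s)&=H(s/\delta),\qquad 0\le s\le\delta.
\end{align*}
Distinct functions $H$ give distinct marginal distributions.
\end{theorem}

The reason that $P_H$ cannot be beaten is as follows. An opponent who departs from the equal split withdraws some force from the first $k$ battlefields and adds it to the others. By concavity, the best way to add it is in proportion to the relevant entries of $(\beta,\gamma,\delta)$. The cheapest way to withdraw it turns out to be in equal parts. The constants are such that this best gain never exceeds this least loss, for $k=1,2,3$ simultaneously. The three values of $k$ give the three segments.

We look at some examples before turning to the proof. Put
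\[
\theta=\frac{\log q}{\log\rho}\approx0.8672.
\]
Then $H(t)=t^\theta$ belongs to $\HH$, and we write $P_*$ for the corresponding strategy. There are also piecewise linear members, with breakpoints accumulating at $0$. For $a\in[1,\rho)$ let
\[
N_a(t)=\sum_{k\in\mathbb{Z}}\delta^{-k}\min(t,a\rho^k),\qquad H_a(t)=\frac{N_a(t)}{N_a(1)}.
\]
The series converges locally uniformly because $\delta>1$ and $\rho/\delta=q>1$. A shift of the index gives $N_a(\rho t)=qN_a(t)$, so $H_a\in\HH$. These examples generate all the others.

\begin{proposition}\label{prop:param}
The map $\pi\mapsto\int H_a\,d\pi(a)$ is an affine bijection from the Borel probability measures on $[1,\rho)$ onto $\HH$.
\end{proposition}

\begin{proof}
Let $H\in\HH$. Its right derivative $H'$ is nonincreasing and right-continuous on $(0,\infty)$. It satisfies $H'(\rho t)=H'(t)/\delta$, so it tends to $0$ at infinity. Hence there is a unique measure $m$ on $(0,\infty)$ with $H'(t)=m((t,\infty))$, and $m(\rho E)=m(E)/\delta$ for Borel sets $E$. Integrating gives
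\[
H(t)=\int_{(0,\infty)}\min(t,s)\,dm(s)=\int_{[1,\rho)}N_a(t)\,dm(a).
\]
Thus $H$ is represented by $d\pi(a)=N_a(1)\,dm(a)$, which has total mass $H(1)=1$. Conversely, every $\pi$ gives a member of $\HH$. The measure $m$ of that member restricts to $d\pi(a)/N_a(1)$ on $[1,\rho)$, so it determines $\pi$.
\end{proof}

The proof of Theorem~\ref{thm:main} has two halves. First we compute the payoff of a pure strategy against $P_H$. Then, as is done for three battlefields in~\cite{RSZ}, we test an unknown equilibrium strategy against a known one. Because $t^\theta$ is strictly concave, the test against $P_*$ confines the unknown strategy to $T$. Small deviations from $T$ then determine how its mass is spread over the three segments.

We need to know that there are no atoms. This is \cite[Theorem~3.5]{RSZ}; we include a short proof, written in the original coordinates.

\begin{theorem}[Rubinstein-Salzedo and Zhu]\label{thm:noatom}
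For $n\ge3$, no marginal of an equilibrium strategy of $ACB(1,1,n)$ has an atom.
\end{theorem}

\begin{proof}
Let $P$ be an equilibrium strategy, and define $a_j(x)$ as in Lemma~\ref{lem:ties} with $Q=P$. Let $E$ be the set of $x$ with $u(x,P)=0$ and $\sum_ja_j(x)>0$. If some marginal has an atom, then $P(E)>0$ by Lemma~\ref{lem:basic}.

Let $x\in E$. By Lemma~\ref{lem:ties}(1), every step $i$ of $x$ satisfies
\[
0<\sum_ja_j(x)\le2a_i(x).
\]
By Lemma~\ref{lem:ties}(2) and $n\ge3$, this is impossible if $x$ has only one step. So $x$ has two steps $i\ne i'$. Adding their inequalities shows that $a_j(x)=0$ for $j\notin\{i,i'\}$, and hence that there is no third step. Thus $x$ is determined by $i$, $i'$, $x_i$ and $x_{i'}$, and the last two numbers are atoms of marginals. It follows that $E$ is countable, so $P(\{x\})>0$ for some $x\in E$. Then $a_j(x)>0$ for all $n\ge3$ indices $j$, a contradiction.
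\end{proof}

For a strategy $P$ in $ACB(1,1,4)$ with atomless marginals, and for $s\ge0$, put
\[
K_j(s)=P(0<z_j\le s),\qquad G_j(s)=P(-s\le z_j<0).
\]
If $u(0,P)=0$, then \eqref{eq:margin} becomes
\begin{equation}\label{eq:gainloss}
\tfrac12u(z,P)=\sum_{j:\,z_j\ge0}K_j(z_j)-\sum_{j:\,z_j<0}G_j(-z_j).
\end{equation}
When $P$ is concentrated on $T$, let $M_k(t)$ be the mass of the part of the $k$th segment with parameter at most $t$. This is defined for all $t\ge0$, and is constant beyond the end of the segment. Reading off the coordinates of $p_1,p_2,p_3$, we obtain
\begin{equation}\label{eq:masses}
\begin{aligned}
K_2(\beta t)&=M_1(t),&G_3(s)&=M_3(\rho s),\\
K_3(\gamma t)&=M_1(t)+M_2(t),&G_2(s)&=G_3(s)+M_2(s),\\
K_4(\delta t)&=M_1(t)+M_2(t)+M_3(t),\qquad&G_1(s)&=G_2(s)+M_1(s/\rho).
\end{aligned}
\end{equation}
Write $\widehat H(t)=H(\min(t,1/\rho))$. Then $P_H$ is the unique strategy on $T$ with
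\begin{equation}\label{eq:PH}
M_1=b\widehat H,\qquad M_2=cH-b\widehat H,\qquad M_3=(1-c)H\qquad\text{on }[0,1].
\end{equation}

\begin{lemma}\label{lem:marginals}
For $H\in\HH$, the strategy $P_H$ has support $T$ and has the marginals listed in Theorem~\ref{thm:main}. Moreover $u(0,P_H)=0$.
\end{lemma}

\begin{proof}
Each $M_k$ is continuous, vanishes at $0$, and is strictly increasing on the parameter interval of its segment. So the support is $T$. Every coordinate is strictly monotone along every segment, so the marginals have no atoms. For $0\le t\le1$, equations \eqref{eq:masses} and \eqref{eq:PH} give
\begin{equation}\label{eq:K}
K_2(\beta t)=b\widehat H(t),\qquad K_3(\gamma t)=cH(t),\qquad K_4(\delta t)=H(t).
\end{equation}
For $0\le s\le1$, the relations \eqref{eq:scaling} and $b=q(1-c)$ give
\[
M_3(\rho s)=(1-c)H(\min(\rho s,1))=b\widehat H(s),\qquad M_1(s/\rho)=bH(s/\rho)=(1-c)H(s).
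\]
Therefore
\begin{equation}\label{eq:G}
G_3(s)=b\widehat H(s),\qquad G_2(s)=cH(s),\qquad G_1(s)=H(s).
\end{equation}
Since $F^j(0)=G_j(1)$ and $z_4\ge0$, the values $F^1(0),\dots,F^4(0)$ are $1,\ c,\ 1-c,\ 0$. The formulas for the marginals follow. These four values sum to $2$, so $u(0,P_H)=0$.
\end{proof}

\begin{lemma}\label{lem:payoff}
For every $H\in\HH$ and every pure strategy $z$, we have $u(z,P_H)\le0$. If $z\notin T$, then $u(z,P_*)<0$.
\end{lemma}

\begin{proof}
We may assume that $z\ne0$. The negative coordinates of $z$ are then the first $k$, for some $k\in\{1,2,3\}$. Put $s_j=-z_j$ for $j\le k$ and $s_j=0$ for $j>k$, and let
\[
S=\sum_{j\le k}s_j=\sum_{j>k}z_j>0.
\]
By \eqref{eq:gainloss}, $\frac12u(z,P_H)=\Gamma-\Lambda$, where
\[
\Gamma=\sum_{j>k}K_j(z_j),\qquad\Lambda=\sum_{j\le k}G_j(s_j).
\]
If $s_3>1/\rho$, then $k=3$, and \eqref{eq:G} gives $\Lambda>(1+c+b)H(1/\rho)=1\ge\Gamma$. So we assume from now on that $s_3\le1/\rho$.

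Define
\[
\varphi(w)=\frac w\delta\,H\!\left(\frac Sw\right)\quad(w>0),\qquad(w_1,w_2,w_3)=(\rho,\,2,\,\delta).
\]
Since $H$ is concave and $H(0)=0$, the function $\varphi$ is nondecreasing. Hence $\varphi(w_1)\ge\varphi(w_2)\ge\varphi(w_3)$. We will show that $\Gamma\le\varphi(w_k)\le\Lambda$.

\emph{The gain.} Write $(\alpha_2,\alpha_3,\alpha_4)=(\beta,\gamma,\delta)$, so that $\sum_{j>k}\alpha_j=w_k$ by \eqref{eq:identities}. The function $K_j$ is constant on $[\alpha_j,\infty)$, so \eqref{eq:K} shows that $K_j(s)\le(\alpha_j/\delta)H(s/\alpha_j)$ for all $s\ge0$. By Jensen's inequality,
\begin{equation}\label{eq:gain}
\Gamma\le\sum_{j>k}\frac{\alpha_j}{\delta}H\!\left(\frac{z_j}{\alpha_j}\right)\le\varphi(w_k).
\end{equation}

\emph{The loss.} By \eqref{eq:G} and $s_3\le1/\rho$, we have $\Lambda=\Psi(s_1,s_2,s_3)$, where
\[
\Psi(r_1,r_2,r_3)=H(r_1)+cH(r_2)+bH(r_3)
\]
is concave on $[0,\infty)^3$. Consider the points
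\[
v_1=(S,0,0),\qquad v_2=\bigl(\tfrac S2,\tfrac S2,0\bigr),\qquad v_3=\bigl(\tfrac S3,\tfrac S3,\tfrac S3\bigr).
\]
By \eqref{eq:identities} and \eqref{eq:scaling},
\begin{align*}
\Psi(v_1)&=H(S)=qH(S/\rho)=\varphi(w_1),\\
\Psi(v_2)&=(1+c)H(S/2)=(2/\delta)H(S/2)=\varphi(w_2),\\
\Psi(v_3)&=qH(S/3)=H(\rho S/3)=\varphi(w_3).
\end{align*}
The numbers $\lambda_i=i(s_i-s_{i+1})/S$, for $1\le i\le k$, are nonnegative and sum to $1$, and $(s_1,s_2,s_3)=\sum_{i\le k}\lambda_iv_i$. So concavity gives
\begin{equation}\label{eq:loss}
\Lambda\ge\sum_{i\le k}\lambda_i\varphi(w_i)\ge\varphi(w_k).
\end{equation}
This proves the first assertion.

Now let $H(t)=t^\theta$ and suppose that $\Gamma=\Lambda$. Here $\varphi$ is strictly increasing, so equality in \eqref{eq:loss} forces $\lambda_k=1$, that is, $s_1=\dots=s_k=S/k$. Also $H$ is strictly concave, so equality in \eqref{eq:gain} forces $z_j=\alpha_jt$ for all $j>k$, where $t=S/w_k$. Thus $z$ is given by the formula for $p_k(t)$. The parameter $t$ lies in the required interval, because $s_1\le1$ when $k\in\{1,2\}$, and because $s_3\le1/\rho$ when $k=3$. Hence $z\in T$.
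\end{proof}

For the converse we cannot assume that the unknown marginals are differentiable. The next lemma supplies the first- and second-order conditions without that assumption.

\begin{lemma}\label{lem:calculus}
Let $f$ and $g$ be continuous on an open interval $I$, and let $\lambda,\mu>0$. Suppose that for every compact $J\subset I$ there is an $\epsilon_0>0$ such that
\[
\lambda f(t+\mu\epsilon)+\mu g(t-\lambda\epsilon)\le\lambda f(t)+\mu g(t)\qquad(t\in J,\ |\epsilon|\le\epsilon_0).
\]
Then $f-g$ is constant and $g$ is concave on $I$.
\end{lemma}

\begin{proof}
Suppose first that $f$ and $g$ are smooth. The left side has a local maximum at $\epsilon=0$. Its first derivative there is $\lambda\mu(f'(t)-g'(t))$, so $f'=g'$. Its second derivative is then $\lambda\mu(\lambda+\mu)g''(t)$, so $g''\le0$.

In general, fix an open interval $I'$ with compact closure in $I$. Convolve $f$ and $g$ with the same smooth probability density, supported close to $0$. The resulting smooth functions satisfy the hypothesis on $I'$, and therefore the conclusion. As the support shrinks, they converge uniformly on $I'$ to $f$ and $g$. Both conclusions pass to the limit, and $I'$ was arbitrary.
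\end{proof}

\begin{lemma}\label{lem:converse}
Every equilibrium strategy $P$ of $ACB(1,1,4)$ equals $P_H$ for some $H\in\HH$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:payoff}, $P_*$ is an equilibrium strategy. By Lemma~\ref{lem:basic}, $u(z,P_*)=0$ for $P$-almost every $z$. So Lemma~\ref{lem:payoff} shows that $P$ is concentrated on $T$. In the other direction, $u(z,P)=0$ for $P_*$-almost every $z$. The function $u(\cdot,P)$ is continuous by Theorem~\ref{thm:noatom}, and $P_*$ has support $T$. Hence
\begin{equation}\label{eq:tight}
u(z,P)=0\qquad\text{for all }z\in T.
\end{equation}
In particular $u(0,P)=0$, so both \eqref{eq:gainloss} and \eqref{eq:masses} apply to $P$. For $0\le t\le1$ define
\[
h_2(t)=K_2(\beta t)/b,\qquad h_3(t)=K_3(\gamma t)/c,\qquad H(t)=K_4(\delta t).
\]
These functions are continuous and vanish at $0$, and $H(1)=1$.

For $0<t<1$, consider the deviation
\[
\bigl(-t,\ -t,\ \gamma(t+\delta\epsilon),\ \delta(t-\gamma\epsilon)\bigr)
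\]
from $p_2(t)$. Since $0<\gamma<\delta$, it is a pure strategy with the same signs as $p_2(t)$ whenever $|\epsilon|\le\eta t$, for a suitable constant $\eta>0$. By \eqref{eq:tight}, it does no better against $P$ than $p_2(t)$ does. Applying \eqref{eq:gainloss} and multiplying by $\delta$, we get
\[
\gamma h_3(t+\delta\epsilon)+\delta H(t-\gamma\epsilon)\le\gamma h_3(t)+\delta H(t).
\]
By Lemma~\ref{lem:calculus} and continuity, $h_3=H$ and $H$ is concave on $[0,1]$. In the same way, for $0<t<1/\rho$ the deviation $\bigl(-\rho t,\ \beta(t+\delta\epsilon),\ \gamma t,\ \delta(t-\beta\epsilon)\bigr)$ from $p_1(t)$ gives
\[
\beta h_2(t+\delta\epsilon)+\delta H(t-\beta\epsilon)\le\beta h_2(t)+\delta H(t),
\]
so $h_2=H$ on $[0,1/\rho]$. Since $M_1$ is constant beyond $1/\rho$, the left column of \eqref{eq:masses} now shows that $P$ satisfies \eqref{eq:PH}.

It remains to derive the scaling relation. Let $0\le s\le1$. Applying \eqref{eq:tight} at $p_1(s/\rho)$ and at $p_2(s)$ gives
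\[
G_1(s)=(b+c+1)H(s/\rho)=qH(s/\rho),\qquad G_1(s)+G_2(s)=(1+c)H(s).
\]
By \eqref{eq:masses} we also have $G_1(s)-G_2(s)=M_1(s/\rho)=bH(s/\rho)$. Eliminating $G_1$ and $G_2$, and using $b=q(1-c)$, we find
\[
(1+c)H(s)=(2q-b)H(s/\rho)=q(1+c)H(s/\rho).
\]
So $H(s)=qH(s/\rho)$ on $[0,1]$. The formulas $H(t)=q^kH(t/\rho^k)$ on $[0,\rho^k]$, for $k=0,1,2,\dots$, are therefore consistent with each other. They extend $H$ to a function that satisfies \eqref{eq:scaling} and is continuous and concave on every $[0,\rho^k]$. This extension belongs to $\HH$, and $P=P_H$ by \eqref{eq:PH}.
\end{proof}

We can now assemble the pieces.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every $P_H$ is an equilibrium strategy by Lemma~\ref{lem:payoff}, and there are no others by Lemma~\ref{lem:converse}. Lemma~\ref{lem:basic} gives the description of the Nash equilibria, and Lemma~\ref{lem:marginals} gives the marginals. Each marginal determines $H$ near $0$, and hence everywhere by \eqref{eq:scaling}.
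\end{proof}

By Proposition~\ref{prop:param}, the equilibrium marginals of $ACB(1,1,4)$ form an infinite-dimensional convex set. Nevertheless, all equilibrium strategies have much in common.

\begin{corollary}\label{cor:common}
Every equilibrium strategy of $ACB(1,1,4)$ has support $T$, and gives the three segments the probabilities
\[
1-\frac2\rho,\qquad\frac4\rho-1,\qquad1-\frac2\rho.
\]
In the original coordinates, the $j$th marginal has a density which, almost everywhere on its support, lies between two positive absolute constants times $|x_j-\frac14|^{\theta-1}$. In particular, all four densities are unbounded.
\end{corollary}

\begin{proof}
The support is given by Lemma~\ref{lem:marginals}. By \eqref{eq:PH}, the masses of the segments are $b/q=1-c$, $2c-1$ and $1-c$, where $c=2/\rho$. If $\rho^k\le t\le\rho^{k+1}$, then $H(t)$ and $t^\theta$ both lie in $[q^k,q^{k+1}]$. Hence $t^\theta/q\le H(t)\le qt^\theta$ for all $t>0$. A continuous concave function on $[0,1]$ is absolutely continuous, and comparison with the chords over $[t,\rho t]$ and $[0,t]$ gives
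\[
\frac{q-1}{\rho-1}\cdot\frac{H(t)}t\le H'(t)\le\frac{H(t)}t.
\]
Now differentiate the formulas in Theorem~\ref{thm:main}.
\end{proof}

Table~\ref{tab:segments} shows the three segments in the original coordinates.

\begin{table}[htb]
\centering
\begin{tabular}{c|c|c}
Segment & Other endpoint & Probability\\
\hline
$p_1$ & $(0,\ 0.3104,\ 0.3318,\ 0.3578)$ & $0.2417$\\
$p_2$ & $(0,\ 0,\ 0.4656,\ 0.5344)$ & $0.5166$\\
$p_3$ & $(0.1552,\ 0.1552,\ 0.1552,\ 0.5344)$ & $0.2417$
\end{tabular}
\medskip
\caption{The common support of all equilibrium strategies of $ACB(1,1,4)$, rounded to four places. Each segment starts at $(\frac14,\frac14,\frac14,\frac14)$.}
\label{tab:segments}
\end{table}

\section{The value of the game $ACB(X_A,X_B,n)$}\label{sec:exist}
This section treats any number $n\ge2$ of battlefields, in the original coordinates.

Because the payoff is discontinuous, the existence of a value is not automatic. Sion and Wolfe~\cite{SW} give a Blotto-type game that has none. The idea of overcoming discontinuities by perturbing away from ties is familiar from the work of Dasgupta and Maskin~\cite{DM}, Reny~\cite{Reny}, and Allison and Lepore~\cite{AL}. In our game the ordering constraint limits the available perturbations, and Lemma~\ref{lem:ties} shows that enough of them remain. We combine that lemma with the following special case of Fan's minimax theorem.

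\begin{theorem}[Fan,~\cite{Fan}]\label{thm:Fan}
Let $C$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $D$ be a nonempty convex set. If $f\colon D\times C\to\mathbb{R}$ is affine in each variable and continuous in the second, then
\[
\min_{Q\in C}\,\sup_{P\in D}f(P,Q)=\sup_{P\in D}\,\min_{Q\in C}f(P,Q).
\]
\end{theorem}

\begin{theorem}\label{thm:value}
Let $n\ge2$ and $X_A\ge X_B>0$. Then $ACB(X_A,X_B,n)$ has a value and $B$ has an optimal strategy. That is,
\[
\sup_P\,\inf_Q\,u(P,Q)=\min_Q\,\sup_P\,u(P,Q),
\]
where $P$ and $Q$ range over all strategies of $A$ and $B$. If $X_A=X_B$, then the game has a Nash equilibrium.
\end{theorem}

\begin{proof}
Let $C$ be the set of all strategies of $B$, which is compact in the topology of weak convergence. Let $D$ be the convex set of strategies of $A$ whose marginals have no atoms. Let $Z$ be uniformly distributed on the simplex $\B(X_A)$. Each coordinate is a nonconstant affine function on this simplex, so the law of $Z$ belongs to $D$. For $P\in D$, the function $y\mapsto u(P,y)$ is continuous by \eqref{eq:margin}, and hence $Q\mapsto u(P,Q)$ is continuous on $C$. Theorem~\ref{thm:Fan} gives a strategy $Q^*\in C$ and a number $v$ with
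\begin{equation}\label{eq:v}
\sup_{P\in D}u(P,Q^*)=v=\sup_{P\in D}\,\min_{Q\in C}u(P,Q).
\end{equation}

Suppose that no coordinate of $x\in\B(X_A)$ is an atom of the corresponding marginal of $Q^*$. Then $u(\cdot,Q^*)$ is continuous at $x$. For $0<\epsilon<1$ the law of $(1-\epsilon)x+\epsilon Z$ belongs to $D$, and letting $\epsilon\downarrow0$ gives $u(x,Q^*)\le v$. By Lemma~\ref{lem:ties}(3), this inequality holds for every $x\in\B(X_A)$. So $u(P,Q^*)\le v$ for every strategy $P$. Together with \eqref{eq:v}, this gives
\[
v\le\sup_P\,\inf_Q\,u(P,Q)\le\inf_Q\,\sup_P\,u(P,Q)\le\sup_P\,u(P,Q^*)\le v,
\]
which proves the first assertion.

If $X_A=X_B$, then $\inf_Qu(P,Q)\le u(P,P)=0$ for every $P$, so $v\le0$. Thus $u(x,Q^*)\le0$ for all $x$, and $(Q^*,Q^*)$ is a Nash equilibrium.
\end{proof}

The equilibrium payoff $W_n(t)$ of $ACB(1,t,n)$ studied in~\cite{RSZ} can therefore be defined, as the value $\frac12+\frac v{2n}$, for all $n\ge2$ and $0<t\le1$.

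Lemma~\ref{lem:ties} also connects Theorem~\ref{thm:main} with the integer game of~\cite{DDD}. In that game each player chooses a partition of an integer $\sigma$ into $n$ positive parts, and the parts are compared in sorted order. After dividing by $\sigma$, we may regard its mixed strategies as strategies on $\B(1)$.

\begin{corollary}\label{cor:integer}
Fix $n\ge2$, and for each $\sigma\ge n$ let $P^{\sigma}$ be an optimal mixed strategy of the integer game. Every weak subsequential limit of $P^\sigma$ as $\sigma\to\infty$ is an equilibrium strategy of $ACB(1,1,n)$. For $n=4$, it is therefore $P_H$ for some $H\in\HH$.
\end{corollary}

\begin{proof}
Let $P$ be such a limit. Suppose that no coordinate of $x\in\B(1)$ is an atom of the corresponding marginal of $P$. Choose rescaled partitions $x^\sigma\to x$. The integer game is symmetric, so $u(x^\sigma,P^\sigma)\le0$. Since each marginal distribution function $F^j$ of $P$ is continuous at $x_j$, we have $u(x^\sigma,P^\sigma)\to u(x,P)$ along the subsequence. Hence $u(x,P)\le0$, and Lemma~\ref{lem:ties}(3) extends this to all $x$.
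\end{proof}

\section{Uniform marginal distributions in the game $ACB(1,1,n)$}\label{sec:uniform}
Corollary~\ref{cor:common} rules out uniform marginals for four battlefields. Here we show that equilibria with all marginals uniform do not reappear for any larger number.

\begin{theorem}\label{thm:uniform}
For $n\ge4$, there is no equilibrium strategy of $ACB(1,1,n)$ in which every marginal is uniform on an interval.
\end{theorem}

\begin{proof}
Suppose that $P$ is an equilibrium strategy whose $j$th marginal is uniform on $[l_j,r_j]$. The lengths $L_j=r_j-l_j$ are positive by Theorem~\ref{thm:noatom}. The sequences $(l_j)$ and $(r_j)$ are nonnegative and nondecreasing. Put $\Phi(x)=\sum_jF^j(x_j)$. By \eqref{eq:margin} and Lemma~\ref{lem:basic}, $\Phi\le\frac n2$ on $\B(1)$, with equality $P$-almost everywhere.

We first show that the lengths are equal. Let $j$ be the largest index for which $L_j$ is minimal. If $j<n$, then $F^j\ne F^{j+1}$, so $P(x_j<x_{j+1})>0$. We can therefore choose $x\in\B(1)$ with $\Phi(x)=\frac n2$, with $l_i<x_i<r_i$ for all $i$, and with $x_j<x_{j+1}$ if $j<n$. For small $\epsilon>0$, the point $x-\epsilon(\one-ne_j)$ lies in $\B(1)$. Moving to it changes $\Phi$ by
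\[
\epsilon\left(\frac n{L_j}-\sum_{i=1}^n\frac1{L_i}\right).
\]
This cannot be positive, so all $L_i$ have a common value $L$. The means of the marginals sum to $1$, and hence
\begin{equation}\label{eq:means}
\sum_jl_j=1-\frac{nL}2,\qquad\sum_jr_j=1+\frac{nL}2.
\end{equation}

Next, let $w$ be a nonnegative nondecreasing vector with $w_j\le r_j$ for all $j$ and $\sum_jw_j\ge1$. We claim that $w_j\ge l_j$ for all $j$. Indeed, $x=w/\sum_jw_j$ lies in $\B(1)$ and has $x_j\le w_j\le r_j$. So $F^j(x_j)\ge(x_j-l_j)/L$, with strict inequality if $x_j<l_j$. By \eqref{eq:means}, the right sides sum to $\frac n2$. Since $\Phi(x)\le\frac n2$, no inequality is strict, and the claim follows.

Let $k$ be the number of indices $j$ with $l_j=0$. We have $k<n$, because $x_n\ge\frac1n$ on $\B(1)$. Put $d=\max(L-l_{k+1},0)$, so that $0\le d<L$. For $0\le a<l_{k+1}$, the claim shows that the entries of
\[
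\bigl(\underbrace{\min(a,L),\dots,\min(a,L)}_{k},\ a,\ r_{k+2},\dots,r_n\bigr)
\]
sum to less than $1$. Letting $a\uparrow l_{k+1}$ and using \eqref{eq:means}, we obtain
\begin{equation}\label{eq:upper}
\frac{nL}2\le L+kd.
\end{equation}
Since $n\ge4$ and $d<L$, this implies $k\ge2$.

In particular $r_1=L$, so the support of $P$, being compact, contains a point $x$ with $x_1=L$. This point has $x_j\ge\max(L,l_j)$ for all $j$. Summing over $j$ and using \eqref{eq:means}, we get $kL+d\le nL/2$. Together with \eqref{eq:upper}, this gives $(k-1)(L-d)\le0$, which contradicts $k\ge2$ and $d<L$.
\end{proof}

\section{Open problems}\label{sec:open}
For $n\ge5$ we have proved that $ACB(1,1,n)$ has an equilibrium, but we have not found one explicitly. Is there one supported on finitely many curves? Are the marginals unique? Corollary~\ref{cor:common} and Theorem~\ref{thm:uniform} also raise the question of whether bounded densities are impossible for every $n\ge4$.

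For unequal forces, Theorem~\ref{thm:value} gives the stronger player strategies that come arbitrarily close to the value. We do not know whether that player can always attain it. This is what remains of the existence question in~\cite{RSZ}.

Finally, Corollary~\ref{cor:integer} does not say which of the equilibria $P_H$ arise as limits from the integer game with four parts. Do its optimal strategies converge as $\sigma\to\infty$, or does the limit depend on the fractional part of $\log_\rho\sigma$?

\end{document}
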